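# The minimum Bayes factor test of normality: null distribution and optimal Dirichlet process mixture alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian goodness of fit is often summarized by minimizing the Bayes factor over the precision parameter of a nonparametric alternative. We find the limiting null distribution of this minimum for the Dirichlet process mixture test of normality of Tokdar and Martin. The limit has a phase transition, governed by how fast the mixture components shrink as the precision grows. On one side the minimum tends to one. On the other it is described by the supremum of an explicit Gaussian process. Apart from the boundary case, we determine exactly which rates of shrinkage make the test minimax rate optimal against alternatives of a given smoothness. A hyperprior attains the optimal rate for every smoothness, up to an iterated logarithm. We also exhibit distributions for which every marginal test rejects normality while the joint test finds no evidence against it.

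## 1 Introduction

A Bayesian assessment of a parametric model needs a nonparametric alternative, and the resulting Bayes factor depends heavily on how that alternative is tuned. Berger and Guglielmi (2001) suggested examining the smallest Bayes factor over the tuning parameter, while warning that the search is biased against the null. The same device has since been used in other testing problems (Holmes et al., 2015). To interpret the minimum, one needs to know how large the bias is. To design the alternative, one needs to know which departures from the null the search can find.

Tokdar and Martin (2021) use this summary to test normality in $\mathbb R^p$. Their alternative, which builds on Griffin (2010), is a Dirichlet process mixture centered exactly at the normal distribution. A link function ties the size of the mixture components to the precision $\alpha$. They calibrate the minimum Bayes factor by simulation and leave the optimal link as an open question. They also report that four skull measurements appear non-normal individually but normal jointly, and ask whether any data-generating model produces such behavior.

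This paper addresses all three issues. Suppose the component variances shrink like $\alpha^{-\kappa}$. Section 2 shows that the bias of the search vanishes asymptotically when $\kappa p>2$. When $\kappa p<2$ it persists, and we give its limit law with a closed-form calibration. The default link falls in the second regime for univariate data and in the first for multivariate data. Section 3 shows that optimal power is available only in the biased regime. Against alternatives of smoothness $s$, the right exponent is $\kappa=2/(p+2s)$, with a specific logarithmic correction. That section also constructs the requested model.

The closest earlier results concern a fixed alternative prior. McVinish et al. (2009) give conditions for Bayes factor consistency. Hairault et al. (2022) and Ascolani (2026) bound the marginal likelihood of a Dirichlet process location mixture, from above and below respectively, when the data come from a finite mixture. Here the precision ranges over $(0,\infty)$, the base measure moves with it, and the decisive precisions are much larger than the sample size. The usual prior mass arguments yield detection at the estimation rate $n^{-s/(2s+p)}$. Up to logarithms, the rate obtained here is the faster testing rate $n^{-2s/(4s+p)}$, which goes back to Ingster (1987). We know of no earlier limit law for a Dirichlet process mixture Bayes factor minimized over its precision.

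The proofs, given in the Appendix, rest on four steps. An entropy calculation reduces the log Bayes factor at the critical precision to a statistic of the Bickel and Rosenblatt (1973) type. A convolution argument, in the spirit of Stam (1959), bounds the Fisher information about $\alpha$ and gives uniformity in $\alpha$. The Poincaré inequality for the Dirichlet distribution eliminates intermediate precisions. Finally, rejection sampling converts the null theory into a power bound.

## 2 The minimum Bayes factor under normality

### 2.1 The testing problem

Let $X_1,\ldots,X_n\in\mathbb R^p$, with $p$ fixed and $n\ge p+1$. Under the null model the standardized observations $\sigma^{-1}(X_i-\mu)$ are independent $\mathsf N(0,I)$. Under the alternative they are independent draws from
$$
F=\int \mathsf N(u,v)\,dP(u,v),\qquad P\sim \mathsf{DP}(\alpha,\Psi). \tag{1}
$$
Here $\Psi$ is the law of $(U,V)$, where $U\mid V\sim\mathsf N(0,I-V)$ and $V$ has the multivariate beta density proportional to
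$$
(\det v)^{\omega_1-\omega_0}\det(I-v)^{\omega_2-\omega_0},\qquad 0\prec v\prec I,\qquad \omega_0=(p+1)/2 .
$$
Both models use the prior $(\det\Sigma)^{-(p+1)/2}d\mu\,d\Sigma$, where $\Sigma=\sigma\sigma^\top$ with $\sigma$ lower triangular. The shape parameters are
$$
\omega_1=\omega_0+g(1/\alpha),\qquad \omega_2=\omega_0+g(\alpha). \tag{2}
$$
We assume that the link $g$ is positive, increasing and continuously differentiable, with $g(0+)=0$. We also assume that $xg'(x)/g(x)$ is bounded and tends to some $\kappa>0$ as $x\to\infty$. The default of Tokdar and Martin is $g(x)=x^{(p+1)/2}$.

Let $B_n(\alpha)$ be the Bayes factor in favor of the null, and put
$$
B_n^*=\inf_{\alpha>0}B_n(\alpha),\qquad \Lambda=\Lambda_n(\alpha)=1/B_n(\alpha).
$$
Write $\mathsf P_0$ and $\mathsf P_\alpha$ for the two marginal laws of the sample when $(\mu,\sigma)=(0,I)$.

The Bayes factor is affine invariant (Tokdar and Martin, 2021). Moreover, $\Lambda$ is the likelihood ratio of the maximal invariant, by the following standard calculation (Wijsman, 1967). Write $x_i=Ay_i+b$, where $y_1,\ldots,y_{p+1}$ are the origin and the unit vectors. If the sample has density $q$, then $(y_{p+2},\ldots,y_n)$ has density
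$$
\int q(Ay+b)\,|\det A|^{n-p-1}\,dA\,db .
$$
Both $\mathsf P_0$ and $\mathsf P_\alpha$ are rotation invariant. For either one, the substitution $\Sigma=(A^\top A)^{-1}$, $\mu=-A^{-1}b$ turns this integral into the same constant multiple of the marginal likelihood at $y$. In particular, $\Lambda_n(\alpha)$ is a mean one martingale in $n$ under every normal distribution; see also Pérez-Ortiz et al. (2024).

### 2.2 A phase transition in the null distribution

**Theorem 1.** *Let the observations be independent draws from any nonsingular normal distribution.*

*(a) If $\kappa p>2$, then $B_n^*\to1$ in probability.*

*(b) If $\kappa p<2$, then*
$$
-\log B_n^*\ \xrightarrow{d}\ \sup_{t\in\mathbb R}\Big\{e^tY(t)-\tfrac12e^{2t}\Big\}, \tag{3}
$$
*where $Y$ is a centered stationary Gaussian process with*
$$
\mathsf{Cov}\{Y(0),Y(t)\}=\operatorname{sech}^p\Big(\frac{\kappa t}{4-\kappa p}\Big).
$$
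*Both statements remain true if the infimum is restricted to $1/n\le\alpha\le n^2$.*

The limit in (3) is almost surely finite and strictly positive. The range $[1/n,n^2]$ is roughly the one used by Tokdar and Martin at $n=100$.

To explain the transition, let $h=\omega_2^{-1/2}$, the typical width of a component when $\alpha$ is large. The mixture has about $\alpha$ substantial components, with total volume about $\alpha h^p$. They overlap heavily if $\kappa p<2$, and they occupy a vanishing volume if $\kappa p>2$. For $\alpha\ge3$ define
$$
N=\begin{cases}h^{-p}(\log\alpha)^{p/2},&\kappa p<2,\\ \alpha,&\kappa p>2,\end{cases}
\qquad S=\frac{n^2N}{\alpha^2}, \tag{4}
$$
and let $a_n$ be the largest $\alpha$ with $S=1$. At precisions of order $a_n$, the two models are only just distinguishable.

If $\kappa p>2$, the alternative at this scale predicts a few extremely close pairs of observations, and their absence can only favor the null. If $\kappa p<2$, it predicts a slight excess of moderately close pairs, which a normal sample can produce by chance. For the default univariate test, $a_n\asymp n^{4/3}(\log n)^{1/3}$ and the covariance of $Y$ is $\operatorname{sech}(t/3)$.

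### 2.3 Calibration of the reported minimum

Let $\varphi$ be the standard normal density in the relevant dimension, and $\bar\Phi$ the univariate upper tail probability.

**Theorem 2.** *Suppose $\kappa p<2$, and put $\lambda=p\kappa^2/(4-\kappa p)^2$. For $0<b<1$ and $u=\{2\log(1/b)\}^{1/2}$, every limit point of $\mathsf P_0(B_n^*\le b)$ lies between*
$$
\bar\Phi(u)\qquad\text{and}\qquad \bar\Phi(u)+\frac{\lambda}{\sqrt{1+\lambda}}\,\frac{\varphi(u)}{u}.
$$

*Proof.* After a shift of $t$, the supremum in (3) exceeds $u^2/2$ exactly when $Y(t)>u\cosh t$ for some $t$. Taking $t=0$ gives the lower bound. Since $\mathsf{Var}\,Y'(t)=\lambda$, Rice's formula (Cramér and Leadbetter, 1967) gives the expected number of upcrossings as
$$
\int\varphi(u\cosh t)\,\mathsf E(\sqrt\lambda Z-u\sinh t)_+\,dt,\qquad Z\sim\mathsf N(0,1).
$$
Now use $\mathsf E(\sqrt\lambda Z-x)_+\le(-x)_++\sqrt\lambda\,\varphi(x/\sqrt\lambda)$. The first term integrates to $\bar\Phi(u)$. The second gives at most the stated remainder, because $\sinh^2t\ge t^2$. Both bounds are continuous in $u$, so Theorem 1 completes the proof. ∎

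For the default univariate test $\lambda=1/9$. Rejecting when $B_n^*\le0.1$ therefore has asymptotic size between $0.0159$ and $0.0180$.

## 3 Power and the choice of $\omega_1,\omega_2$

### 3.1 The optimal link

By affine invariance it suffices to consider densities $f$ with mean zero and identity covariance. Put $\psi=(f-\varphi)/\sqrt\varphi$, so that $\|\psi\|_2^2$ is the chi-squared divergence of $f$ from the matching normal. Fix $s>0$ and $M>1$. Let $\mathcal F_s(\varepsilon)$ consist of those $f$ for which
$$
f\le M\varphi,\qquad \int|\xi|^{2s}|\hat\psi(\xi)|^2d\xi\le M^2,\qquad \|\psi\|_2\ge\varepsilon,
$$
where $\hat\psi$ is the unitary Fourier transform. Define
$$
\varepsilon_n=\big\{n^{-2}(\log n)^{p/2}\big\}^{s/(4s+p)} .
$$

**Theorem 3.** *(a) For fixed $K$, no sequence of tests has both its size under $\mathsf P_0$ and its maximal Type II error over $\mathcal F_s(K\varepsilon_n)$ tending to zero.*

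*(b) Suppose that*
$$
g(x)\asymp\Big\{\frac{x}{(\log x)^{p/2}}\Big\}^{2/(p+2s)}\qquad(x\to\infty). \tag{5}
$$
*Then, for every $K_n\to\infty$, $B_n^*\to0$ in probability uniformly over $\mathcal F_s(K_n\varepsilon_n)$.*

*(c) Suppose that $\kappa p\ne2$ and (5) fails. Along a subsequence there are $K_n\to\infty$ and probability distributions on $\mathcal F_s(K_n\varepsilon_n)$ such that, when $f$ is drawn from them, $B_n^*$ has the same limit as under normality.*

Under (5), Theorem 1 shows that $B_n^*$ is bounded away from zero in probability under the null. Comparing it with a threshold that decreases slowly to zero thus gives a test with the exact minimax rate. For the links in (c), the worst-case power at a slowly diverging multiple of that rate is no better than the size.

The optimal exponent decreases with the dimension, whereas the default exponent increases. For $p=1$ the default corresponds to $s=1/2$, apart from the logarithm. For $p\ge2$ it is optimal for no $s$.

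### 3.2 A hyperprior for unknown smoothness

No single link serves every $s$, which suggests letting $\alpha$ and $\omega_2$ vary separately. For $j,k\ge1$, give prior probability $\{j(j+1)k(k+1)\}^{-1}$ to
$$
(\alpha,\omega_1,\omega_2)=(2^j,\ \omega_0,\ \omega_0+2^k).
$$
Let $\bar B_n$ be the Bayes factor against this composite alternative, which depends on neither $n$ nor $s$.

**Theorem 4.** *Under any normal distribution, $\mathsf P(\inf_n\bar B_n\le b)\le b$ for every $b>0$. For every $s>0$, $M>1$ and $K_n\to\infty$, $\bar B_n\to0$ in probability uniformly over $\mathcal F_s(K_n\varepsilon_n\log\log n)$.*

### 3.3 Marginal versus joint tests

With the default link, the univariate and multivariate tests lie on opposite sides of the transition in Theorem 1. This produces the pattern reported for the skull data.

**Theorem 5.** *Let $p\ge2$, and use the default link in each dimension. Let $F_1,\ldots,F_p$ be independent draws from the univariate alternative (1) with precision $\delta_nn^{4/3}(\log n)^{1/3}$, and sample the data from $F_1\times\cdots\times F_p$. There is a sequence $\delta_n\to0$ for which, in probability, all $p$ marginal minimum Bayes factors tend to zero and the joint minimum Bayes factor tends to one.*

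*Proof.* First fix $\delta_n=\delta$. By Lemma 6 in the Appendix, the law of each coordinate sample is contiguous to the normal law. The coordinates are independent, so their joint law is contiguous to $\mathsf P_0$. Theorem 1(a) then shows that the joint minimum tends to one.

For a single coordinate and any $y>0$, we have $\mathsf P_\alpha(\Lambda\le y)\le\mathsf E_0\min(\Lambda,y)$. Under $\mathsf P_0$, Lemma 6 gives $\log\Lambda\xrightarrow{d}\mathsf N(-v/2,v)$ with $v$ proportional to $\delta^{-3/2}$. The limit of the bound therefore tends to zero with $\delta$. A diagonal argument completes the proof. ∎

The discrepancy can thus arise even when the coordinates are independent and the joint distribution is itself a mixture of normals. The theorem does not identify its cause in the actual skull data.

## 4 Concluding remarks

The link between precision and component size controls both the calibration and the power of the minimum Bayes factor. When components shrink quickly, searching over all precisions costs nothing under the null, but the minimum also tends to one under every contiguous alternative. When they shrink slowly, the search has a small, computable bias, and a suitable link is minimax rate optimal.

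The boundary case $\kappa p=2$ and growing dimension are not treated. The power results assume $f\le M\varphi$, so they concern departures in shape and do not cover heavy tails. Several error terms in the proofs decay only logarithmically, so Theorem 2 should be checked by simulation before use at moderate sample sizes. By invariance, one normal distribution suffices for that purpose.

# Appendix

## A Proofs

### A.1 Notation and the base measure

The constants $c,C>0$ may change from line to line. Put $\tau=\kappa p/2$ and $d=p(p+3)/2$. A dot denotes differentiation in $\log\alpha$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\varphi)$ and its tensor powers, and $\|\cdot\|_2$ for the Lebesgue norm. Let $\varphi_v$ be the $\mathsf N(0,v)$ density. For $\theta=(u,v)$, put
$$
r_\theta(x)=\varphi_v(x-u)/\varphi(x),\qquad \rho(\theta)=\sup_x r_\theta(x).
$$

Under $\mathsf P_\alpha$, the Pólya urn divides the sample into $\mathcal K$ clusters. Each cluster has an independent atom $\theta\sim\Psi$, and its members are independent draws from $r_\theta\varphi$. Gaussian convolution gives $\mathsf E(r_\theta\mid V)=1$, so singletons are standard normal.

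The determinant of $V$ is a product of independent $\mathsf{Be}(\omega_1-j/2,\omega_2)$ variables, $0\le j<p$ (Muirhead, 2005, Chap. 3.3). The same holds for $I-V$ with $\omega_1,\omega_2$ exchanged. Hence
$$
\mathsf E(\det V)^{-b}\le C\omega_2^{pb},\qquad \mathsf E\det(I-V)^{-b}\le C\omega_1^{pb}\qquad(0<b\le3/4). \tag{6}
$$
For $k\ge2$, the $k$th cumulant of $\log\det V$ is a sum of differences of polygamma functions, bounded in absolute value by $C\omega_1^{-k}\min(\omega_1,\omega_2)$. The symmetric bound holds for $\log\det(I-V)$. Under (2), $|\dot\omega_i|\le C\omega_i$ and $\min(\omega_1,\omega_2)\le C$. Thus every moment of the score $\dot\ell(V)$ of $\Psi$ is bounded uniformly in $\alpha$.

Completing the square gives
$$
\rho=(\det V)^{-1/2}\exp\{\tfrac12U^\top(I-V)^{-1}U\},
$$
where the quadratic form is $\chi^2_p$ and independent of $V$. For $\alpha\ge3$ and $0<y\le\alpha$,
$$
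\mathsf E\min(e^{\chi_p^2/2},\alpha)\le C(\log\alpha)^{p/2},\qquad \mathsf P(e^{\chi_p^2/2}>y)\le Cy^{-1}(\log\alpha)^{(p-1)/2}.
$$
By (6) and Hölder's inequality, for $\tau<1$ and $1\le A\le\alpha$,
$$
\mathsf E\{(1+\dot\ell^{\,2})\min(\rho,\alpha)\}\le CN,\qquad \Psi(\rho>A)\le \frac{CN}{A\sqrt{\log\alpha}}. \tag{7}
$$
With $\dot\ell$ omitted, these bounds do not require (2).

Finally, define
$$
\mathcal A=\mathsf E_0\sqrt\Lambda,\qquad \mathcal I=\mathsf E_0(\dot\Lambda^2/\Lambda).
$$
The partition and its atoms form a smooth exponential family. Hence $\Lambda$ is almost surely continuously differentiable in $\alpha$, and $\mathcal I$ is the Fisher information about $\log\alpha$ in the maximal invariant. By Cauchy–Schwarz, an invariant test with error probabilities $e_1,e_2$ gives
$$
\mathcal A\le\sqrt{e_1}+\sqrt{e_2}. \tag{8}
$$

### A.2 The critical precision

Consider any sequence of sample sizes and priors with $n,\alpha\to\infty$. Call it *critical* if
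$$
\omega_0\le\omega_1\to\omega_0,\qquad \log\omega_2/\log\alpha\to\kappa\in(0,2/p),\qquad S\asymp1 .
$$
Then $\log\alpha\asymp\log n$, and both $h$ and $n/\alpha$ tend to zero polynomially.

Put $A=\alpha(\log\alpha)^{-1/4}$. Let $\bar r_\theta=r_\theta$ when $\rho(\theta)\le A$, and let $\bar r_\theta=\mathsf E(r_{\theta'}\mid\rho(\theta')>A)$ otherwise. The latter function is at most $1/\Psi(\rho>A)$. The representation of $\rho$ gives $\Psi(\rho>A)\ge ch^{-p}/(A\sqrt{\log\alpha})$, so eventually $\bar r_\theta\le A$ for every $\theta$. Define
$$
H(x,y)=\int\bar r_\theta(x)\bar r_\theta(y)\,d\Psi(\theta)-1,\qquad T=\frac1\alpha\sum_{i<j}H(X_i,X_j).
$$
Since $1+H$ is a symmetric Markov kernel with respect to $\varphi$, the kernel $H$ is centered in each argument. Viewing it also as an operator on $L^2(\varphi)$, we have
$$
|H|\le A,\quad \int|H(x,y)|\varphi(y)dy\le2,\quad 0\preceq H\preceq I,\quad \|H\|^2\le\operatorname{tr}H\le\mathsf E\|\bar r_\theta\|^2\le CN. \tag{9}
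$$

**Lemma 6.** *(a) For a critical sequence, $\mathsf P_0$ and $\mathsf P_\alpha$ are mutually contiguous, and under $\mathsf P_0$*
$$
\log\Lambda=T-c_0S/2+o_P(1),\qquad c_0=c_0(p,\kappa)>0 .
$$
*(b) Take finitely many critical sequences with common $n$ and $\kappa$, for which the values $S$ and the ratios $h/h'$ converge in $(0,\infty)$. Under $\mathsf P_0$, their statistics $T$ are jointly asymptotically centered normal. The limiting variances are $\lim c_0S$ and the correlations are $\lim\operatorname{sech}^p\{\frac12\log(h/h')\}$.*

*(c) The same limit holds for independent sampling from $(1+w_n)\varphi$, provided $\sup|w_n|\to0$ and $n^2\langle w_n,Hw_n\rangle/\alpha\to0$ for each sequence.*

*Proof. Step 1: the kernel.* The matrix $V/h^2$ converges in distribution to a positive definite matrix $W$ with density proportional to $e^{-\operatorname{tr}w}$. Since $\mathsf Ee^{-\xi^\top W\xi}=(1+|\xi|^2)^{-(p+1)/2}$, Fourier inversion gives $\mathsf E\varphi_{2W}(x)=k_0e^{-|x|}$, where $k_0$ is the normalizing constant. Write
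$$
k_h(x)=k_0h^{-p}e^{-|x|/h},\quad R^2=2(1-\tau)\log\alpha,\quad \bar x=(x+y)/2,\quad \Delta=x-y .
$$
We claim that
$$
\big\|\sqrt{\varphi(x)\varphi(y)}\,H(x,y)-1(|\bar x|\le R)\,k_h(\Delta)\big\|_2=o(\sqrt N). \tag{10}
$$

The constant $-1$ and the atoms with $\rho>A$ each contribute a kernel of norm at most one. Given $V=v$, the remaining atoms contribute
$$
J_v=\varphi_{2v}(\Delta)\,e^{|\Delta|^2/8}\,\frac{\varphi_{I-v/2}(\bar x)}{\varphi(\bar x)}\,\mathsf P(\rho\le A\mid\bar x,v).
$$
In the last factor, $U$ is normal with mean $(I-v)(I-v/2)^{-1}\bar x$ and covariance at most $v/2$.

Suppose $v/h^2\to w\succ0$. The event $\rho\le A$ then confines $U$ to an ellipsoid whose semi-axes are all asymptotic to $R$. Its conditional probability tends to one for fixed $|\bar x|/R<1$ and to zero for fixed $|\bar x|/R>1$, and is at most $Ce^{-|\bar x|^2/R^2}$. Dominated convergence in $(\bar x/R,\Delta/h)$ gives
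$$
\|J_v-1(|\bar x|\le R)\varphi_{2h^2w}(\Delta)\|_2=o(\sqrt N).
$$
Also $\langle r_\theta,r_{\theta'}\rangle\le\rho(\theta)$, and this inner product averages to one over $U'$. Therefore
$$
\|J_v\|_2^2\le\mathsf E\{\rho\,1(\rho\le A)\mid v\}\le CN\det(v/h^2)^{-1/2}.
$$
By (6), $\|J_V\|_2/\sqrt N$ is uniformly integrable. Coupling $V/h^2$ to converge almost surely and applying Minkowski's inequality proves (10).

*Step 2: asymptotic normality.* Under $\mathsf P_0$, $\mathsf{Cov}(T,T')=\binom n2\langle H,H'\rangle/(\alpha\alpha')$. Since $\int k_hk_{h'}=k_0(h+h')^{-p}$, (10) gives the stated variances and correlations.

By de Jong (1987, Proposition 3.2), a degenerate U-statistic $\sum_{i<j}W_{ij}$ with convergent variance is asymptotically normal if
$$
n^2\mathsf EW_{12}^4,\qquad n^3\mathsf EW_{12}^2W_{13}^2,\qquad n^4\mathsf EW_{12}W_{23}W_{34}W_{41}
$$
all tend to zero. For a fixed linear combination of the statistics $T$, (9) bounds these by constant multiples of $(A/\alpha)^2$, $n/\alpha$ and $1/N$. This proves (b).

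Under $(1+w)\varphi$, the Hoeffding decomposition of $T$ has
$$
\text{mean }\binom n2\frac{\langle w,Hw\rangle}{\alpha},\qquad \text{linear term of variance at most }\frac{n^3}{\alpha^2}\int(Hw)^2(1+w)\varphi . \tag{11}
$$
Both vanish under the conditions of (c), because $\|Hw\|^2\le\langle w,Hw\rangle$. The recentered kernel differs from $H$ by $o(1)$ uniformly, and the density ratio tends uniformly to one. The preceding calculations therefore apply to the degenerate term, proving (c).

*Step 3: known location and scale.* Let $\bar{\mathsf P}$ be the urn model with $\bar r_\theta$ in place of $r_\theta$. The law of a singleton is unchanged. By (7), the total variation distance between $\bar{\mathsf P}$ and $\mathsf P_\alpha$ is at most $n^2\Psi(\rho>A)/\alpha\to0$.

Condition on the first $i$ observations, their partition, and the atoms of the non-singleton clusters. The predictive density under $\bar{\mathsf P}$ is $(1+\zeta_i)\varphi$, where
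$$
(\alpha+i)\zeta_i=\sum_{\text{singletons }j}H(X_j,\cdot)+\sum_{|\mathcal C|\ge2}|\mathcal C|(\bar r_{\theta_{\mathcal C}}-1).
$$
Given the partition, the summands are independent and centered. Two observations share a cluster with probability $1/(1+\alpha)$, so $\mathsf E\sum_{|\mathcal C|\ge2}|\mathcal C|^2\le2i^2/\alpha$. Since $\zeta_i\ge-n/\alpha$, we have $(1+\zeta_i)\log(1+\zeta_i)-\zeta_i\le\{1+o(1)\}\zeta_i^2/2$. The chain rule and convexity of relative entropy now give
$$
\mathsf{KL}(\bar{\mathsf P}\,\|\,\mathsf P_0)\le\frac{1+o(1)}{2\alpha^2}\sum_{i<n}\Big(i\|H\|^2+\frac{Ci^2N}{\alpha}\Big)=\frac{c_0S}2+o(1). \tag{12}
$$

Next, $\bar{\mathsf E}T=\binom n2\|H\|^2/\{\alpha(1+\alpha)\}=c_0S+o(1)$. To bound the second moment, write $H_{ij}=H(X_i,X_j)$ and condition on the partition of the indices involved. A product has mean zero if some index that occurs only once is a singleton. Listing the remaining partitions and using (9) gives $\bar{\mathsf E}H_{12}^2\le2\|H\|^2$ and
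$$
|\bar{\mathsf E}H_{12}H_{13}|\le\frac{\operatorname{tr}H^3}{\alpha}+\frac{CAN}{\alpha^2},\qquad
|\bar{\mathsf E}H_{12}H_{34}|\le\frac{\|H\|^4+2\operatorname{tr}H^4}{\alpha^2}+\frac{CAN}{\alpha^3}.
$$
Hence $\bar{\mathsf E}T^2=O(1)$.

Let $T_b$ be $T$ clipped to $[-b,b]$, and let $d\mathsf Q_b=e^{T_b}d\mathsf P_0/\mathsf E_0e^{T_b}$. Then
$$
\mathsf{KL}(\bar{\mathsf P}\,\|\,\mathsf Q_b)=\mathsf{KL}(\bar{\mathsf P}\,\|\,\mathsf P_0)-\bar{\mathsf E}T_b+\log\mathsf E_0e^{T_b}.
$$
Pass to a subsequence on which $S$ converges, and let first $n$ and then $b$ tend to infinity. By (12), the moment bounds and Step 2, the right side has upper limit at most $(\frac12-1+\frac12)\lim c_0S=0$. Pinsker's inequality shows that $L=d\mathsf P_\alpha/d\mathsf P_0$ satisfies
$$
\log L=T-c_0S/2+o_P(1). \tag{13}
$$
The limit of $L$ is positive and has mean one. This gives mutual contiguity and uniform integrability of $L$.

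*Step 4: unknown location and scale.* Let $\gamma=\gamma_n$ be nonrandom affine maps within $O(n^{-1/2})$ of the identity. Then $\gamma X_i$ has density $(1+w)\varphi$ with $\int w^4\varphi=O(n^{-2})$. Markov operators contract $L^4$, so the mean and the linear term (11) of $T(\gamma X)$ are $O_P(n/\alpha)$.

The degenerate term differs from $T(X)$ by a variable of variance at most $n^2\alpha^{-2}\|H(\gamma\cdot,\gamma\cdot)-H\|^2$. This tends to zero. Indeed, the region where $|x|$ or $|y|$ exceeds $\log n$ is negligible because $|H|\le A$. On the rest, $\varphi(\gamma x)/\varphi(x)\to1$ uniformly, and the explicit kernel in (10) changes by $o(\sqrt N)$ under $\gamma$.

The law of $\gamma X$ is contiguous to $\mathsf P_0$, so (13) gives $L(\gamma X)-L(X)\to0$ in probability. By the definition of the Bayes factor,
$$
\Lambda=\int L\{\sigma^{-1}(X-\mu)\}\,d\pi_0(\mu,\sigma\mid X),
$$
where $\pi_0(\cdot\mid X)$ is the null posterior. This posterior is tight on the scale $n^{-1/2}$ around $(0,I)$, and its density there is $O_P(n^{d/2})$. Fubini's theorem therefore gives $(L-\Lambda)_+\to0$ in probability, and uniform integrability gives convergence in mean. As $\mathsf E_0L=\mathsf E_0\Lambda=1$, we obtain $\mathsf E_0|L-\Lambda|\to0$, proving (a). ∎

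**Lemma 7.** *If $\tau>1$, $n\to\infty$ and $S\asymp1$, then $\Lambda-e^{-S/2}\to0$ in $\mathsf P_0$-probability.*

*Proof.* The partition into singletons contributes the constant $\prod_{i<n}\alpha/(\alpha+i)=e^{-S/2}+o(1)$ to $\Lambda$. Since $h^p=\alpha^{-\tau+o(1)}$, we can choose $h\ll\eta\ll n^{-2/p}$. Let $E$ be the invariant event that all pairwise sample Mahalanobis distances exceed $\eta$.

The sample covariance tends to $I$ under both laws. A union bound gives $\mathsf P_0(E^c)\le Cn^2\eta^p+o(1)\to0$. Two members of a cluster are $O_P(h)$ apart, so $\mathsf P_\alpha(E,\ \mathcal K<n)\to0$. This last probability is the $\mathsf P_0$-integral over $E$ of the rest of $\Lambda$. ∎

### A.3 Intermediate and small precisions

**Lemma 8.** *(a) Let $\beta(P)$ be the rejection probability, given $P$ in (1), of any randomized test based on $m$ observations. Then*
$$
\mathsf P\{|\beta(P)-\mathsf E\beta(P)|>y\}\le4\exp(-y\sqrt{\alpha/m}).
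$$
*(b) If $\tau\ne1$, then $\mathcal A\le C\exp(-c\sqrt S)+C\exp(-\alpha^c)$ for all large $\alpha$ and all $n$.*

*Proof.* Write $\beta(P)=\int\chi\,dP^{\times m}$, with $\chi(\theta_1,\ldots,\theta_m)\in[0,1]$ symmetric. By approximation in $L^1$, we may assume that $\chi$ depends only on which cells of a finite partition contain its arguments.

For a Dirichlet vector $(P_j)$ with total parameter $\alpha$ and any smooth $G$, the Poincaré inequality (Stannat, 2000) states that
$$
\mathsf{Var}\,G\le\frac1\alpha\,\mathsf E\Big\{\sum_jP_j(\partial_jG)^2-\Big(\sum_jP_j\partial_jG\Big)^2\Big\}.
$$
For $G=\beta$, the expression in braces is $m^2\mathsf{Var}_P\,\mathsf E_P(\chi\mid\theta_1)$. By the Hoeffding decomposition, this is at most $m\mathsf{Var}_P\chi\le m/4$.

Following Aida and Stroock (1994), apply the inequality to $e^{t\beta/2}$. With $\mathcal M(t)=\mathsf Ee^{t(\beta-\mathsf E\beta)}$, this gives
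$$
\{1-t^2m/(16\alpha)\}\,\mathcal M(t)\le\mathcal M(t/2)^2 .
$$
Iteration yields $\mathcal M(\pm\sqrt{\alpha/m})\le2$, and (a) follows.

For (b), take $m=\lceil K_0\alpha/\sqrt N\rceil$. At sample size $m$, the value of $S$ tends to $K_0^2$ as $\alpha\to\infty$. By Lemmas 6 and 7, if $K_0$ is large, the invariant test $1\{\Lambda_m>1\}$ has both errors below $1/4$ for all large $\alpha$.

Apply this test to $k=\lfloor n/m\rfloor$ disjoint blocks, and reject if at least half of them reject. The blocks are independent given $P$. By Hoeffding's inequality and (a), the two errors are at most $e^{-k/8}$ and $e^{-k/32}+4\exp(-\sqrt{\alpha/m}/8)$. Since $n/m\asymp\sqrt S$ and $\alpha/m\asymp\sqrt N$, (8) proves (b). The case $k=0$ is trivial. ∎

**Lemma 9.** *(a) Uniformly for $(\log n)^{-2}\le\alpha\le\log n$, $\mathcal A\le C(n^{-c\alpha}+n^{-c})$.*

*(b) If $\alpha=t/\log n$ with $t>0$ fixed, then $\Lambda\to e^{-t/2}$ in $\mathsf P_0$-probability.*

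*Proof.* Fix $0<\epsilon\le1/12$. Let $E$ be the invariant event that, in every direction, the standardized third and fourth sample cumulants are at most $n^{-1/2+\epsilon}$ in absolute value. Chebyshev's inequality for the finitely many mixed sample moments gives $\mathsf P_0(E^c)\le Cn^{-c}$.

Let $q_1=\beta_1$ and $q_2=(1-\beta_1)\beta_2$ be the first two stick-breaking weights, where the $\beta_i$ are independent $\mathsf{Be}(1,\alpha)$. Put $q=\min(q_1,q_2)\le1/2$. We claim that
$$
\mathsf P_\alpha(E,\ q\ge n^{-1/2+3\epsilon})\le Cn^{-c}. \tag{14}
$$

Consider the first coordinate. Each observation is marginally standard normal. Hence, outside an event of probability $Cn^{-c}$, the first four moments of $F$ are at most $n^{\epsilon/10}$ in absolute value and are within $n^{-1/2+\epsilon/2}$ of the sample moments. If $E$ also occurs, the third and fourth cumulants of $F$ are $O(n^{-1/2+2\epsilon})$.

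Condition on everything in $P$ except the first coordinate $u$ of the location of the atom with weight $q$. The two cumulants are polynomials in $u$, of degrees at most three and four. Their coefficients of $u^3$ and $u^4$ are the Bernoulli cumulants
$$
q(1-q)(1-2q),\qquad q(1-q)\{1-6q(1-q)\}.
$$
One of these has absolute value at least $q/6$. Factoring that polynomial shows that $u$ must lie in a set of length at most $Cn^{-\epsilon/4}$. The conditional density of $u$ is at most $\det(I-V)^{-1/2}$, whose mean is at most $(\log n)^C$ by (6). This proves (14).

Now $\mathsf P(q<x)\le x^{\alpha/2}+2\max(\alpha,1)\sqrt x$. Taking $\epsilon=1/12$ and $x=n^{-1/4}$, and using (8), proves (a).

For (b), split $\Lambda$ into three parts according to the value of $1-\beta_1$, noting that $\mathsf P(1-\beta_1\le n^{-y})=e^{-ty}$.

The part with $1-\beta_1>n^{-1/2+4\epsilon}$ tends to zero in probability. This follows from (14), since $\beta_1,\beta_2\to1$ in probability. The part with $n^{-1/2-\epsilon}<1-\beta_1\le n^{-1/2+4\epsilon}$ has mean at most $5t\epsilon$.

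For the remaining part, $\Psi$ converges to the point mass at $(0,I)$ and $\mathsf E\mathcal K=O(1)$. At a total variation cost of $o(1)$, we may replace by $(0,I)$ all atoms outside a small fixed neighborhood of that point. The chi-squared divergence of $F$ from its first component is then at most $C(1-\beta_1)^2=o(1/n)$. Thus the sample is within $o(1)$ in total variation of a normal sample, and this part converges in mean to $e^{-t(1/2+\epsilon)}$. Let $\epsilon\to0$. ∎

### A.4 Fisher information about the precision

**Lemma 10.** *(a) $\mathcal I\le C\min(\alpha\log n,\ n^2/\alpha)$.*

*(b) If $\tau\ne1$ and $\epsilon>0$, then $\mathcal I\le CS$ whenever $n$ is large and $n\le\alpha^{1-\epsilon}$.*

*Proof.* The partition has information $\mathsf{Var}\,\mathcal K$. As $\mathcal K-1$ is a sum of independent Bernoulli variables, this is at most both
$$
\mathsf E(\mathcal K-1)\le C\alpha\log n\qquad\text{and}\qquad \mathsf E(n-\mathcal K)\le n^2/\alpha .
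$$
Each revealed atom adds bounded information. To generate the maximal invariant, no atom is needed if $\mathcal K=1$, and the atoms of singletons are never needed. Monotonicity of Fisher information proves (a). It also proves (b) for $\tau>1$.

Suppose $\tau<1$, and put $z=2n/(\alpha+2n)\le1/2$. Generate clusters of size $j\ge1$ with atom $\theta$ from a Poisson process of intensity
$$
\nu(j,d\theta)=\alpha z^jj^{-1}\Psi(d\theta),
$$
and let $\mathcal X$ be the pooled configuration of their points. Given the total number of points, the cluster sizes have the Ewens distribution, so the points in random order have law $\mathsf P_\alpha$. The total has mean $2n$ and variance at most $4n$, and is therefore at least $n$ with probability at least $1/2$. Hence $\mathcal X$ has information at least $\mathcal I/2$. It suffices to show that
$$
\Big|\frac{d}{d\log\alpha}\mathsf EG(\mathcal X)\Big|\le C\sqrt S \tag{15}
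$$
for every bounded $G$ with $\mathsf EG^2=1$ at the precision in question.

Let $D^k$ be the $k$th iterated difference obtained by adding points to a configuration. For a Poisson process with intensity $\eta$, the Fock space identity (Last and Penrose, 2017, Chap. 18) implies
$$
\int(\mathsf ED^kG)^2\,d\eta^{\times k}\le k!\,\mathsf EG^2. \tag{16}
$$
The singletons in $\mathcal X$ form a Poisson process of intensity $\alpha z\varphi$, independent of the other clusters. Averaging $G$ over those other clusters and applying (16) gives
$$
\|\mathsf ED^kG\|^2\le k!\,(\alpha z)^{-k}. \tag{17}
$$

Put $\varsigma(j,\theta)=\dot\nu/\nu=1-j(1-z)+\dot\ell(v)$, and let integrals against $\nu$ include summation over $j$. Differentiating the law of a finite Poisson process shows that the derivative in (15) is
$$
\int\varsigma\;\mathsf E\{G(\mathcal X+\mathcal C_{j,\theta})-G(\mathcal X)\}\,d\nu, \tag{18}
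$$
where $\mathcal C_{j,\theta}$ is an independent cluster. Fix an integer $j_0\ge1+1/\epsilon$, and let
$$
\mathcal B=\{j=1\}\cup\{j\le j_0,\ \rho\le\alpha\}.
$$
By (7),
$$
\int_{\mathcal B^c}\varsigma^2d\nu\le C\alpha z^2\,\mathsf E\{(1+\dot\ell^{\,2})1(\rho>\alpha)\}+C\alpha z^{j_0+1}\le Cz^2N\le CS. \tag{19}
$$
Apply (16) with $k=1$ to the Poisson process of clusters. With Cauchy–Schwarz, this bounds the contribution of $\mathcal B^c$ to (18) by $C\sqrt S$.

On $\mathcal B$, expand the increment of $G$ over the nonempty subsets of the added cluster. The contribution becomes
$$
\sum_{k=1}^{j_0}\langle b_k,\mathsf ED^kG\rangle,\qquad b_k=\int_{\mathcal B}\binom jk\,\varsigma\,r_\theta^{\otimes k}\,d\nu .
$$
By (17), it remains to show that $(\alpha z)^{-k}\|b_k\|^2\le CS$.

For $k\ge2$, use symmetry, $\langle r_\theta,r_{\theta'}\rangle\le\rho(\theta)$ and $\int\langle r_\theta,r_{\theta'}\rangle\,d\Psi(\theta')=1$. These give
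$$
\|b_k\|^2\le C\alpha^2z^{2k}\int_{\rho\le\alpha}(1+\dot\ell^{\,2})\rho^{k-1}d\Psi\le C\alpha^kz^{2k}N,
$$
which suffices because $z^kN\le CS$.

For $k=1$, the mean intensity of $\mathcal X$ is $2n\varphi$ for every $\alpha$. Its derivative vanishes, so $b_1=-\int_{\mathcal B^c}j\varsigma r_\theta\,d\nu$. Since $\int j^2r_\theta\,d\nu\le C\alpha z$, Cauchy–Schwarz and (19) give $\|b_1\|^2\le C\alpha zS$. This proves (15). ∎

### A.5 Proof of Theorem 1

By invariance we may work under $\mathsf P_0$. Fix a small $\delta>0$, and divide the precisions at
$$
\delta/\log n,\qquad 1/(\delta\log n),\qquad \delta a_n,\qquad a_n/\delta .
$$
We use repeatedly that $d\log S/d\log\alpha\to\min(\tau,1)-2<0$ as $\alpha\to\infty$.

*The two ends.* For fixed $n$, $\Lambda\to1$ in mean as $\alpha\to0$ or $\infty$, because the partition becomes a single cluster or all singletons. On either end interval, therefore,
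$$
\mathsf E_0\sup|\Lambda-1|\le\int\sqrt{\mathcal I}\,\frac{d\alpha}{\alpha}\le C\delta^c
$$
for large $n$. The last step uses Lemma 10(a) at the lower end. At the upper end it uses Lemma 10(b), which applies because $a_n\ge n^{1+c}$.

*The middle.* The interval $[1/(\delta\log n),\delta a_n]$ has logarithmic length at least one. The fundamental theorem of calculus and Cauchy–Schwarz give
$$
\mathsf E_0\sup\Lambda^{3/4}\le\int\mathsf E_0\big(\Lambda^{3/4}+\Lambda^{-1/4}|\dot\Lambda|\big)\frac{d\alpha}\alpha\le\int\sqrt{\mathcal A}\,(1+\sqrt{\mathcal I})\,\frac{d\alpha}{\alpha}. \tag{20}
$$
By Lemmas 9(a) and 10(a), the range $\alpha\le\log n$ contributes at most $C\int_{1/\delta}^\infty e^{-ct}dt+o(1)$.

On the remaining range, $\mathcal I\le C\alpha^2$. We also have $\mathcal I\le CS^C$ there. To see this, take $\epsilon=\min(\tau,1)/4$. Either $n\le\alpha^{1-\epsilon}$ and Lemma 10(b) applies, or $S\ge\alpha^{\epsilon}$. By Lemma 8(b), this range contributes at most
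$$
C\int_{\log n}^{\delta a_n}\big(S^Ce^{-c\sqrt S}+\alpha e^{-\alpha^c/2}\big)\frac{d\alpha}{\alpha}.
$$
Hence (20) tends to zero as $n\to\infty$ and then $\delta\to0$.

*The two windows.* Each remaining interval has fixed logarithmic length, and $\mathcal I$ is bounded on it. Thus
$$
\mathsf E_0\int\Big(\frac{d\sqrt\Lambda}{d\log\alpha}\Big)^2\frac{d\alpha}\alpha=\frac14\int\mathcal I\,\frac{d\alpha}\alpha=O(1).
$$
So $\Lambda$ is asymptotically equicontinuous in $\log\alpha$, and its supremum over each window is approximated in probability by its maximum over a fixed finite grid.

On the lower window, Lemma 9(b) shows that the supremum is below one with probability tending to one. If $\tau>1$, Lemma 7 gives the same conclusion on the upper window. This proves (a).

If $\tau<1$, parametrize the upper window by $t=\frac12\log(c_0S)$. Regular variation of $g$ gives
$$
\tfrac12\log(h/h')\to\frac{\kappa(t-t')}{4-\kappa p}.
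$$
By Lemma 6, $\log\Lambda$ converges weakly on this window to $e^tY(t)-e^{2t}/2$. This process tends almost surely to $0$ as $t\to-\infty$ and to $-\infty$ as $t\to\infty$. It takes positive values because $Y$ is ergodic. Letting $\delta\to0$ proves (b).

Finally, $[1/n,n^2]$ eventually meets the lower end interval, and it contains the upper window when $\tau<1$. The restricted minimum therefore has the same limit. ∎

### A.6 Power

**Lemma 11.** *Take a critical sequence of priors. Let $f=f_n\le M\varphi$ have mean zero and identity covariance. Suppose that at least half of $\|\psi\|_2^2$ is carried by frequencies $|\xi|\le1/h$, and that*
$$
D=n\|\psi\|_2/\sqrt\alpha\to\infty .
$$
*Then $\mathsf P_f(\log\Lambda\ge cD)\to1$ for some $c>0$.*

*Proof.* Put $r=f/\varphi$ and $w=r-1$. Let $\gamma=(\mu,\sigma)$ range over the ball of radius $n^{-1/2}$ around $(0,I)$. All bounds below are uniform over this ball. Write $\gamma F$ for the image of $F$ under $x\mapsto\mu+\sigma x$, and put
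$$
Z=\int r\,d(\gamma F)=\int G\,dP,\qquad G(u,v)=(r*\varphi_{\sigma v\sigma^\top})(\mu+\sigma u)\in[0,M].
$$
We first show that, under the prior,
$$
\mathsf P(Z^n\ge e^{c_1D})\ge c_1 \tag{21}
$$
for some $c_1>0$.

The mean of $Z$ is $\int r\,d\mathsf N(\mu,\sigma\sigma^\top)=1+O(1/n)$. The first-order term vanishes because $f$ and $\varphi$ have the same moments up to order two.

With probability bounded below, $v=\sigma V\sigma^\top\preceq h^2I$. For such $V$, the density of $\mu+\sigma U$ is at least $\varphi/2$ on $|x|\le\log n$. Moreover,
$$
\big\|1(|x|\le\log n)\sqrt\varphi\,(w*\varphi_v)-\psi*\varphi_v\big\|_2=o(\|\psi\|_2)+O(1/n).
$$
Indeed, $\varphi(x)/\varphi(x-y)\to1$ uniformly for $|x|\le\log n$ and $|y|\le h\log n$. The other regions contribute $O(1/n)$ because $w$ is bounded.

Plancherel's theorem gives $\|\psi*\varphi_v\|_2^2\ge\|\psi\|_2^2/(2e)$. Consequently $v_G=\mathsf{Var}_\Psi G\ge c\|\psi\|_2^2$, and $\alpha v_G\to\infty$. The Pólya urn gives
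$$
\mathsf{Var}\,Z=\frac{v_G}{1+\alpha},\qquad \mathsf E(Z-\mathsf EZ)^4\le\frac{3v_G^2}{\alpha^2}+\frac{6M^2v_G}{\alpha^3}\le C(\mathsf{Var}\,Z)^2 .
$$
Hölder's inequality yields $\mathsf E(Z-\mathsf EZ)_+\ge c\sqrt{\mathsf{Var}\,Z}$. By the Paley–Zygmund inequality, $Z\ge1+cD/n$ with probability bounded below. This proves (21).

Let $m_0$ and $m_1$ be the null and alternative marginal likelihoods. Under $f$, the sample mean and covariance are within $O_P(n^{-1/2})$ of $(0,I)$. Laplace's method for the normal model gives $m_0/\prod\varphi(X_i)=O_P(n^{-d/2})$. It therefore suffices to show that
$$
E=\Big\{x:\ m_1(x)\le e^{c_1D/2}\,n^{-d/2}\prod\varphi(x_i)\Big\}
$$
has $\mathsf P_f(E)\to0$. Suppose instead that $\mathsf P_f(E)$ is bounded away from zero along a subsequence.

Construct a randomized test from $m=\lceil4Mn\rceil$ observations. Retain each observation $x$ with probability $r(x)/M$. Reject if at least $n$ are retained and the first $n$ of them form a sample in $E$.

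Under $\varphi$ the retained observations have density $f$, so the rejection probability is bounded away from zero. The priors are also critical at sample size $m$. By Lemma 6(a) and contiguity of $n^{-1/2}$ affine perturbations of a normal sample, the rejection probability $\beta(P)$ under $\gamma F$ has prior mean at least some $c_2>0$. Since $\alpha/m\to\infty$, Lemma 8(a) gives $\beta(P)\ge c_2/2$ with prior probability tending to one.

Under $\gamma F$ the retained observations have law $r\,d(\gamma F)/Z$. Hence
$$
\int_E\prod_{i=1}^nr(x_i)\,d(\gamma F)^{\times n}\ge Z^n\beta(P).
$$
Integrate over $P$ and over the ball of values of $\gamma$, which has prior mass at least $cn^{-d/2}$. By (21) and the definition of $E$,
$$
c\,n^{-d/2}e^{c_1D}\le\int_Em_1(x)\prod r(x_i)\,dx\le n^{-d/2}e^{c_1D/2}.
$$
This is impossible as $D\to\infty$. ∎

*Proof of Theorem 3.* Put $h_*=\varepsilon_n^{1/s}$. If $\tau<1$ and $\alpha\asymp a_n$, then (4) gives
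$$
(h/h_*)^{4s+p}\asymp\big\{\alpha h^{p+2s}(\log\alpha)^{-p/2}\big\}^2. \tag{22}
$$
Under (5), therefore, $h\asymp h_*$ and $\alpha/n^2\asymp\varepsilon_n^2$. For $f\in\mathcal F_s(K_n\varepsilon_n)$, frequencies above $1/h$ carry at most $M^2h^{2s}=o(\|\psi\|_2^2)$, and $D\ge cK_n$. Lemma 11 applies to every such sequence of densities, proving (b).

For (a) and (c) we use Ingster's random signs. Place $N_*\asymp h_*^{-p}(\log n)^{p/2}$ disjoint cubes of side $\eta=C_1h_*$ in the ball $|x|^2\le c_3\log n$. Fix a $(d+2)$-dimensional space of smooth functions supported inside the unit cube. From its rescaled copy on the $j$th cube, choose $\chi_j$ with $\|\chi_j\|_2=1$, orthogonal to $\sqrt\varphi$ times every polynomial of degree at most two. This imposes only $d+1$ linear constraints. With independent uniform signs $\iota_j$, put
$$
\psi=a\sum_j\iota_j\chi_j,\qquad a^2N_*=K^2\varepsilon_n^2,\qquad f=\varphi+\psi\sqrt\varphi=(1+w)\varphi .
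$$
For small $c_3$, $\sup|w|\le C\varepsilon_nn^{c_3/4}\to0$, so $f$ is a density with the required moments. The $s$th Sobolev seminorm of $\psi$ is at most $C\eta^{-s}\|\psi\|_2=CKC_1^{-s}$. This follows from disjointness of the supports for integer $s$, and by interpolation otherwise. Taking $C_1$ large gives $f\in\mathcal F_s(K\varepsilon_n)$.

Let $\mathsf Q$ be the law of the sample averaged over the signs. Since $a^2\asymp1/(n\sqrt{N_*})$,
$$
\mathsf E_0\Big(\frac{d\mathsf Q}{d\mathsf P_0}\Big)^2=\mathsf E\Big(1+a^2\sum_j\iota_j\iota_j'\Big)^n\le\exp(n^2a^4N_*/2)=O(1). \tag{23}
$$
Thus $\mathsf Q$ is contiguous to $\mathsf P_0$, which proves (a). If $\tau>1$, contiguity also gives $B_n^*\to1$ under $\mathsf Q$.

Now let $\tau<1$, and suppose (5) fails. Since $a_{n+1}/a_n\to1$ and $g$ is regularly varying, (22) supplies a subsequence, independent of $K$, along which $h/h_*$ tends to $0$ or $\infty$ for all $\alpha\asymp a_n$. The functions $\chi_j/\sqrt\varphi$ are orthonormal in $L^2(\varphi)$. Averaging over the signs and using (9),
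$$
\frac{n^2}{\alpha}\,\mathsf E\langle w,Hw\rangle\le\frac{n^2a^2}{\alpha}\min(N_*,CN)\le C\,\frac{\min(N,N_*)}{\sqrt{NN_*}}\to0 .
$$
By Lemma 6(c), any finite collection of the statistics $T$ has the same limit under $\mathsf Q$ as under $\mathsf P_0$.

The proof of Theorem 1 approximates $1/B_n^*$, with arbitrarily small error and null error probability, by the maximum of $1$ and finitely many variables $e^{T-c_0S/2}$. By (23), this approximation also holds under $\mathsf Q$. Hence $B_n^*$ retains its null limit for every fixed $K$. In either regime, letting $K$ increase sufficiently slowly proves (c). ∎

*Proof of Theorem 4.* The reciprocal $1/\bar B_n$ is a weighted average of nonnegative mean one martingales, so Ville's inequality gives the first statement.

For the second, choose $j,k=O(\log n)$ with $2^j\asymp n^2\varepsilon_n^2$ and $2^k\asymp h_*^{-2}$. These priors form a critical sequence with $\kappa=2/(p+2s)$. As in the proof of Theorem 3(b), Lemma 11 gives $\log\Lambda\ge cK_n\log\log n$ with probability tending to one. Their hyperprior weight is at least $c(\log n)^{-4}$, so $1/\bar B_n\to\infty$. ∎

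## References

Aida, S. and D. Stroock (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters* 1, 75–86.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Berger, J. O. and A. Guglielmi (2001). Bayesian and conditional frequentist testing of a parametric model versus nonparametric alternatives. *Journal of the American Statistical Association* 96, 174–184.

Bickel, P. J. and M. Rosenblatt (1973). On some global measures of the deviations of density function estimates. *Annals of Statistics* 1, 1071–1095.

Cramér, H. and M. R. Leadbetter (1967). *Stationary and Related Stochastic Processes*. Wiley.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75, 261–277.

Griffin, J. E. (2010). Default priors for density estimation with mixture models. *Bayesian Analysis* 5, 45–64.

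Hairault, A., C. P. Robert, and J. Rousseau (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Holmes, C. C., F. Caron, J. E. Griffin, and D. A. Stephens (2015). Two-sample Bayesian nonparametric hypothesis testing. *Bayesian Analysis* 10, 297–320.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications* 31, 333–337.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

McVinish, R., J. Rousseau, and K. Mengersen (2009). Bayesian goodness of fit testing with mixtures of triangular distributions. *Scandinavian Journal of Statistics* 36, 337–354.

Muirhead, R. J. (2005). *Aspects of Multivariate Statistical Theory*. Wiley.

Pérez-Ortiz, M. F., T. Lardy, R. de Heide, and P. D. Grünwald (2024). E-statistics, group invariance and anytime-valid testing. *Annals of Statistics* 52, 1410–1432.

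Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

Stannat, W. (2000). On the validity of the log-Sobolev inequality for symmetric Fleming–Viot operators. *Annals of Probability* 28, 667–684.

Tokdar, S. T. and R. Martin (2021). Bayesian test of normality versus a Dirichlet process mixture alternative. *Sankhyā B* 83, 66–96. arXiv:1108.2883.

Wijsman, R. A. (1967). Cross-sections of orbits and their application to densities of maximal invariants. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* 1, 389–400.
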